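# Matching While Learning at Finite Lifetimes: A Polynomial-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform matches workers of unknown type to a limited supply of jobs, and learns about each worker from the $N$ jobs she performs. Johari, Kamble and Kanoria found the optimal regret for a fixed market as $N\to\infty$. We study the problem at a given $N$, in markets that may have far more job types than a worker can try.

Our main result is an approximation scheme. For every $\varepsilon>0$ there is a polynomial-time policy that respects all capacities and, with $n$ worker types and lifetime $O(N^{1+\varepsilon}\log^2 n)$, earns the optimal payoff rate for lifetime $N$ up to an additive $\min\{N^{-1/2},1/(\gamma N)\}$. Here $\gamma$ is the smallest nonzero difference between two types' success probabilities on a job. No factor is lost in payoff or in regret, and the guarantee does not depend on the prior, the capacities or the number of job types. We assume only that success probabilities are bounded away from 0 and 1.

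Under the exponential time hypothesis, the longer lifetime is necessary. On markets whose optimal regret is $O(\log N/N)$, no polynomial-time policy can guarantee regret $N^{-0.01}$, even with lifetime $N^{1+o(1)}$.

*Key words:* matching, Bayesian bandits, capacity constraints, approximation scheme, resource augmentation.

## 1. Introduction

An online labor market has to discover what a new worker is good at by using the same scarce jobs that it is trying to allocate well. Johari, Kamble and Kanoria (2021), henceforth JKK, introduced the benchmark model of this problem. Each worker performs $N$ jobs, each job type has a capacity, and the platform maximizes its steady-state payoff rate. For a fixed generic market, JKK proved that the optimal regret is $(C+o(1))\log N/N$ for an explicit $C$. It is attained by running a bandit policy for each worker at the shadow prices of the full-information assignment problem.

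That theory applies once a worker lives long enough to try every job type many times. JKK report that at realistic lifetimes both the constant $C$ and the full-information prices can be poor guides, and they turn to a heuristic. The problem they formulate, optimal matching at a given $N$, is a linear program over exponentially many worker histories. It is most pressing when job types are numerous, so that a worker's fit with most jobs must be inferred from her performance on a few. We know of no efficient algorithm that competes with the optimal policy in this regime.

We show that optimal performance can be recovered in polynomial time if workers stay slightly longer. Our policy, *LAMP: Look-Ahead Matching with Prices*, achieves at lifetime about $N^{1+\varepsilon}$ what the best policy achieves at lifetime $N$. When payoffs lie on a fixed grid, the additive error is $O(1/N)$, which is below the regret scale in JKK. The market need not be generic.

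LAMP rests on three ideas. *First*, lookahead of bounded depth suffices. Discoveries that are likely can be made by seeking information greedily. An unlikely discovery is worth pursuing only if it multiplies the worker's conditional value by a large factor, and this can happen only $O(1/\varepsilon)$ times in succession.

*Second*, lookahead captures only a fraction of the available gain, but repetition removes this loss. The optimal total payoff is convex in the lifetime, and this convexity pays for the time spent repeating.

*Third*, a lossless guarantee for one worker at arbitrary prices can be converted into a guarantee for the market. A guarantee that loses a factor in regret does not survive this conversion.

Theorem 1 states the performance of LAMP. Theorem 2 explains why it takes this form. Under capacity constraints the optimal regret cannot be approximated even within a factor $N^{0.99}$, and extending the lifetime by a factor $N^{o(1)}$ does not help.

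Section 2 reviews earlier work and Section 3 gives the model. Section 4 defines LAMP, Section 5 states the theorems, and Section 6 concludes. The appendices contain complete proofs.

## 2. Related literature

**Matching while learning.** JKK is the closest work. It extends the asymptotic theory of Agrawal et al. (1989) to capacity constraints. Hsu et al. (2022) and Kim and Vojnovic (2021) analyze queue-based policies in related models. These papers measure performance against full information, with bounds that depend on the size of the system. Our benchmark is the best policy that must also learn.

**Structured bandits.** Graves and Lai (1997) characterize asymptotic regret for general model classes. Jun and Zhang (2020) and Wagenmaker and Foster (2023) study how soon that regret can be approached. Russo and Van Roy (2018) and Foster et al. (2021) design policies that trade reward against information. Brukhim et al. (2025) prove computational barriers for bandit learning. These works have no capacity constraints.

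**Approximating the optimal policy.** For Bayesian bandits with independent arms, constant-factor approximations are known (Guha and Munagala 2013, Guha 2026). For correlated priors, the closest results are the logarithmic and polylogarithmic approximations of Chawla et al. (2021) for Pandora's box and of Gan et al. (2021) for sequential hypothesis testing. Their noisy versions require separated hypotheses. For dynamic matching with known types, see the approximation schemes of AmaniHamedani et al. (2025) and the hardness results of Yan and Varma (2026).

**Techniques.** Comparing with an optimum that has fewer resources follows Kalyanasundaram and Pruhs (2000). Our information bonus and its entropy bound come from Russo and Van Roy, and Foster et al. Nested simulation is a form of rollout (Bertsekas and Castañón 1999). The trade-off between depth and $N^\varepsilon$ parallels the recursive greedy algorithm of Charikar et al. (1999). Decomposition by prices is as in JKK, and we find the prices by the method of Zinkevich (2003). The hardness proof passes from satisfiability to a $d$-sum problem, in the spirit of Pătraşcu and Williams (2010). It creates a gap by hashing, as in Karthik et al. (2019).

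## 3. The model and the optimization problem

**Workers and jobs.** We use the continuum model of JKK. There are $n\ge2$ worker types and $m$ job types. A worker's hidden type $I$ is drawn from a known distribution $\rho$. In each period of her life she is assigned a job $j$, which yields an observed Bernoulli payoff with known mean $A(I,j)$. Outcomes are independent given the type and the jobs. She may instead idle, which we treat as an empty job $\kappa$ with payoff zero. Job type $j$ has capacity $\mu_j\in[0,1]$ per period and per unit mass of workers.

Throughout, $A(i,j)\in[a,1-a]$ for all $j\neq\kappa$, where $a\in(0,1/2)$ is a constant. Let $\gamma$ be the smallest nonzero difference between two entries in a column of $A$, or $1$ if there is none.

**Policies.** JKK show that it suffices to consider policies that treat workers independently and use only the worker's own history. We allow a policy to remember private random choices, since averaging over them gives a history-only policy with the same law.

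For a policy $\pi$ with lifetime $N$, let $W^N(\pi)$ be its expected payoff per period. Let $z_j(\pi)$ be the expected fraction of periods spent on job $j$. The policy is *feasible* if $z(\pi)\le\mu$. The platform's problem is
$$W^N=\max\{W^N(\pi): z(\pi)\le\mu\}.\tag{1}$$

**Regret.** Let $V^*$ be the value of (1) when types are observed. The regret of $\pi$ is $V^*-W^N(\pi)$, and the optimal regret is $\mathrm{Reg}^N=V^*-W^N$.

**Computation.** The *size* of an instance is the bit length of $(\rho,\mu,A)$ plus the lifetimes involved. A policy's running time is the total time it needs to make one worker's assignments. Algorithms may toss coins of rational bias.

## 4. Look-Ahead Matching with Prices (LAMP): A polynomial-time policy

Fix $\varepsilon\in(0,1]$, a benchmark lifetime $N$ and an actual lifetime $T$. Define
$$h=\lceil\log_2N\rceil,\quad H=\lceil1+\log n\rceil,\quad B=\lceil2/a\rceil,\quad d=\lceil4/\varepsilon\rceil,\quad \chi=\lceil N^{2/d}\rceil,\quad D=h^{10}\chi H^2,$$
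$$\sigma(\lambda)=\big\lceil\min\{\sqrt\lambda,1/\gamma\}\big\rceil,\qquad \Delta=\min\{N^{-1/2},1/(\gamma N)\}.$$
In this section and in Appendix A, $N$ exceeds a constant $N_0(a,\varepsilon)$.

**The problem of one worker.** Given prices $p_j\ge0$, the *reward* of job $j$ is $r_j(i)=A(i,j)-p_j$, and $r_\kappa=0$. For a nonnegative vector $w$ on types, write $|w|=\sum_iw_i$ and
$$\Gamma_\lambda(w)=\max_\pi\sum_iw_i\,\mathbb E_i^\pi\sum_{t=1}^\lambda r_{j_t}(i).$$
Here $\mathbb E_i$ conditions on type $i$, and capacities are ignored. For a belief $q$, let $\mathrm{Var}_j(q)$ be the variance of $A(I,j)$ when $I\sim q$. A *greedy* job maximizes $\langle q,r_j\rangle$. Maxima over jobs always include $\kappa$.

A *block* $(j,\ell)$ assigns job $j$ for $\ell$ consecutive periods and leads from $q$ to a random posterior $q'$. Given a horizon $\lambda$, a threshold $\theta\ge0$ and a function $\varphi\ge0$ on beliefs, its index is
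$$\mathrm{Ind}(j,\ell)=\langle q,r_j\rangle+h^9\Big[(\theta+\sigma(\lambda)H)\,\mathrm{Var}_j(q)\,\mathbf 1\{\ell=1\}+\frac{\mathbb E\varphi(q')}{\ell}\Big].\tag{2}$$
The three terms reward immediate payoff, information, and a jump to a valuable belief. The largest index is nonnegative, because idling is available.

The next proposition is the structural basis of LAMP. It bounds the value of an arbitrary adaptive policy by the index of a single block.

**Proposition 1.** *Let prices lie in $[0,N+1]$, let $\lambda\le N^2$, and put $\lambda'=h^{10}\lambda$. If $\theta\ge\Gamma_{\lambda'}(q)$ and $\varphi=(\Gamma_{\lambda'}-\theta)^+$, then*
$$\Gamma_\lambda(q)\le B\lambda\max_{j,\ \ell\le\lambda'}\mathrm{Ind}(j,\ell)+7B\sigma(\lambda).$$

**Definition of the policy.** For a base horizon $\lambda\le N^{3/2}$, put $\lambda_k=h^{10k}\lambda$. Then $\lambda_k\le N^2$ for $k\le d$. Set $e_d=N^2$ and $T_d=0$, and for $k<d$ set
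$$e_k=\lceil e_{k+1}/\chi\rceil+8B\sigma(\lambda_k),\qquad T_k=BD\lambda_k+\lambda_{k+1}+3T_{k+1}.$$
The ratio $\alpha=D\lambda/T_0$ does not depend on $\lambda$. Unrolling the recursions gives
$$h^{-10d}\le\alpha\le1,\qquad e_0\le h^{10d}\sigma(\lambda).\tag{3}$$
Let $\Lambda$ be the least power of two that is at least $h^{21d}N$. Figure 1 defines the three layers of LAMP. There, $U_k(q)$ is the expected total reward of $\mathrm{Search}_k(q)$ when $I\sim q$.

> **$\mathrm{Search}_k(q)$, for given prices and base horizon.** If $k=d$, do nothing. Otherwise:
>
> 1. When a belief $q'$ is first needed, estimate $U_{k+1}(q')/D$ to within $1$ by simulation and store the estimate $\hat U(q')$. Call $q'$ *promising* if $\hat U(q')\ge2e_{k+1}$.
> 2. While the current belief is not promising and fewer than $BD\lambda_k$ periods have passed, play a block with $\ell\le\lambda_{k+1}$ that maximizes (2). Use horizon $\lambda_k$, $\theta=4e_{k+1}$ and $\varphi=\hat U\cdot\mathbf 1\{\text{promising}\}$.
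> 3. If the final belief $q_*$ is promising, run $\mathrm{Search}_{k+1}(q_*)$ three times, each time from scratch. In either case, idle until $T_k$ periods have passed.
>
> **$\mathrm{Climb}(p)$.**
>
> 1. Discard the jobs with $p_j>N$.
> 2. For $\lambda=1,2,4,\dots,\Lambda$, play $\lceil2h/\alpha\rceil$ rounds. A round has $H\lambda$ greedy periods, with one search inserted just before a uniformly chosen one of them.
> 3. For that search, let $q$ be the current belief, $j_0$ its greedy job, and $b=\langle q,r_{j_0}\rangle$. Run $\mathrm{Search}_0(q)$ with base horizon $\lambda$ and prices $p_j+b$. Whenever it asks to idle, assign $j_0$ and withhold the outcome from it.
> 4. After the last round, be greedy until period $T$.
>
> **LAMP.** Let $\xi=1/(8mN)$, $P=32mN^3$ and $S=(P/\xi)^2$.
>
> 1. Discard the jobs with $\mu_j<1/(8mN^2)$, and set $p^1=0$.
> 2. For $s=1,\dots,S$, simulate one worker under $\mathrm{Climb}(p^s)$ and record her job frequencies $\hat z^s$. Let $p^{s+1}$ be $p^s+\xi(\hat z^s-\mu)$ with each coordinate clipped to $[0,P]$.
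> 3. With probability $1/(2N)$, leave the real worker idle for life. Otherwise choose $s$ uniformly and apply $\mathrm{Climb}(p^s)$.

**Figure 1.** Definition of LAMP. All simulations are part of the worker's private randomness.

**Proposition 2.** *For prices in $[0,N+1]$, every $k\le d$ and every belief $q$,*
$$U_k(q)\ge D\big(\Gamma_{\lambda_k}(q)-e_k\big).$$

**Proposition 3.** *If $T\ge N^{1+\varepsilon}H^2$, then for every $p\ge0$ the expected reward per period of $\mathrm{Climb}(p)$ is at least $\Gamma_N(\rho)/N-\Delta/4$.*

### 4.1. Key features of LAMP via an example

Suppose that a worker can be placed in a scarce specialist job only after passing several screens. Each stage offers many screens that look equally informative, but only a few combinations identify a specialty.

1. *Bounded lookahead.* If a pass occurs within $N$ periods with probability well above $1/\chi$, the information bonus finds one within the longer lifetime. If passes are much rarer, each useful pass multiplies the worker's conditional value by about $\chi$ or more. Values are at most $N^2\le\chi^d$, so $d$ levels of lookahead cover every chain that is initially worth at least one unit of payoff.

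2. *Improving on the current job.* Adding $b$ to all prices makes each search measure its gain against the worker's current best job. Each round closes a fraction $\alpha$ of the remaining gap to the benchmark.

3. *Prices that reflect learning.* The full-information price of the specialist job ignores the cost of finding specialists. LAMP instead adjusts prices until the demand of its own learning policy fits the supply.

## 5. Main result

**Theorem 1.** *For every $a$ and $\varepsilon$ there is a constant $C$ with the following property. For every market, every $N\ge1$ and every lifetime $T\ge CN^{1+\varepsilon}\log^2n$, LAMP is feasible, runs in time $C\cdot\mathrm{size}^{O(1/\varepsilon)}$, and satisfies*
$$W^T(\mathrm{LAMP})\ \ge\ W^N-\min\Big\{\frac1{\sqrt N},\frac1{\gamma N}\Big\}.$$
*Equivalently, its regret is at most $\mathrm{Reg}^N+\Delta$.*

For $N<N_0$, LAMP is run with benchmark lifetime $N_0N$.

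**Remark 1.** Apart from $n$ and $\gamma$, LAMP uses $(\rho,A)$ only to predict a job's success probability given a history. Variances, block probabilities and simulations all follow from such predictions. It is therefore efficient even with exponentially many types, as in JKK's model of multiple skills, whenever these predictions can be computed efficiently.

The randomized *exponential time hypothesis* (ETH) asserts that, for some $\delta_0>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas with $\nu$ clauses in time $O(2^{\delta_0\nu})$ (see Impagliazzo et al. 2001).

**Theorem 2.** *Assume ETH. For every $\eta\in(0,1)$ and $c\ge1$ there are $\varepsilon=\Omega(\eta/c^2)$ and $C$ such that no algorithm with running time $O(\mathrm{size}^c)$ can, given a market and $N$, distinguish between:*

1. *$\mathrm{Reg}^N\le C\log N/N$;*
2. *$\mathrm{Reg}^T\ge N^{-\eta}$ for every $T\le N^{1+\varepsilon}$.*

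*This holds even if $n\le N^C$ and all success probabilities lie in $\{1/4,1/2,3/4\}$.*

A policy's regret can be estimated by simulation. Hence no feasible policy with this running time guarantees regret $N^{-\eta}/2$ in case 1 at a lifetime $T\le N^{1+\varepsilon}$. In particular, the exponent of the running time in Theorem 1 must grow at least as fast as $\varepsilon^{-1/2}$.

### 5.1. Proof sketch

The main step is Proposition 1. We run an optimal policy on fictitious outcomes from a reference model. After each assignment, an alarm rings with probability roughly proportional to the squared difference between the worker's success probability and the reference. Until the first alarm, fictitious and real outcomes have comparable likelihoods. The policy's advantage over the reference is therefore earned almost entirely after an alarm.

An alarm can be produced by one block of random length and polylogarithmic expected length. Its value may depend on the earlier alarms having stayed silent. We remove this dependence by repeating the earlier tests after the alarm, and we spread their cost over a longer horizon. This leaves a sum of single-block indices.

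Proposition 2 follows by optional stopping, since the total information bonus is bounded by the entropy of the prior. Proposition 3 uses convexity in the horizon, and price adjustment then gives Theorem 1. Theorem 2 hides a satisfying assignment in the screens of Section 4.1.

## 6. Conclusion

Matching while learning at a fixed lifetime admits essentially no efficient approximation of regret. After an arbitrarily small polynomial extension of the lifetime, it can be solved with no multiplicative loss.

The result concerns what is computable in principle. The constants in LAMP are far too large for direct use, and for a fixed market with $N\to\infty$ the theorem of JKK is sharper. The best exponent of the running time lies between orders $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$. We have not addressed whether the additive term or the factor $\log^2n$ can be reduced, or whether success probabilities may approach 0 and 1.

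## Appendix A. Appendix to Section 4

### A.1. Preliminaries

Products of vectors are coordinatewise, $x^\pm=\max\{\pm x,0\}$, and $q_t$ is the posterior after $t$ periods. We write $\sigma$ for $\sigma(\lambda)$ and use four facts.

**(P1)** The function $\Gamma_\lambda$ is a maximum of linear functions. It is therefore positively homogeneous and subadditive, and $\Gamma_\lambda(q_t)$ is a submartingale under any policy. It is nondecreasing in $\lambda$, and $0\le\Gamma_\lambda(w)\le\lambda|w|$.

**(P2)** The function $\lambda\mapsto\Gamma_\lambda(w)$ is convex. Indeed, suppose the last period of an optimal policy earns $x$. Dropping that period gives $\Gamma_{\lambda-1}\ge\Gamma_\lambda-x$. Repeating its job gives $\Gamma_{\lambda+1}\ge\Gamma_\lambda+x$.

**(P3)** Under any policy, $\mathbb E\sum_t\mathrm{Var}_{j_t}(q_{t-1})\le\frac12\log n$. This holds because, by Pinsker's inequality, assigning $j$ at belief $q$ lowers the expected entropy by at least $2\mathrm{Var}_j(q)$.

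**(P4)** If $\delta$ is a difference of two entries in one column of $A$, then $|\delta|\le\sigma/\lambda+\sigma\delta^2$. For $\sigma\ge\sqrt\lambda$ this follows from the arithmetic-geometric mean inequality. For $\sigma\ge1/\gamma$ it follows from $|\delta|\le\delta^2/\gamma$.

The following lemma says that a longer horizon compensates for a bounded distortion of the prior. Put $\tau=\min\{\lambda,\sigma H\}$.

**Lemma 1.** *If $w/B\le w'\le Bw$, then $\Gamma_\lambda(w')\le\Gamma_{B^2\lambda}(w)+B\tau|w|$.*

*Proof.* Assume $|w|=1$. Let $\pi$ attain $\Gamma_\lambda(w')$. Draw $I\sim w$, run $\pi$, and put $Z=\sum_{t\le\lambda}r_{j_t}(I)$. Let $\hat Z$ be the posterior mean of $Z$, and let $I'$ be a fresh draw from $q_\lambda$. By the law of total variance,
$$\mathbb E\big(A(I,j_t)-A(I',j_t)\big)^2=2\,\mathbb E\,\mathrm{Var}_{j_t}(q_\lambda)\le2\,\mathbb E\,\mathrm{Var}_{j_t}(q_{t-1}).$$
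So (P3) and (P4) give
$$\mathbb E|Z-\hat Z|\le\mathbb E\sum_{t\le\lambda}|A(I,j_t)-A(I',j_t)|\le\tau.$$
If $\hat Z>0$, replay the same sequence of jobs $B^2-1$ more times. This shows that
$$\Gamma_{B^2\lambda}(w)\ge\mathbb E\big[Z+(B^2-1)\hat Z^+\big]\ge\mathbb E\big[B^2Z^+-Z^-\big]-B^2\tau\ge B\,\Gamma_\lambda(w')-B^2\tau.$$
The last step uses $B^2w\ge Bw'$ and $w\le Bw'$. Divide by $B$ and use $\Gamma\ge0$. ∎

### A.2. Proof of Proposition 1: One block bounds the optimum

We may assume $\theta\le\lambda'$, since replacing a larger $\theta$ by $\lambda'$ only lowers the index. Put $\zeta=\exp(-h^{3/2})$. For large $N$, this is smaller than any fixed negative power of $N$.

Let $\bar A_j$ be an entry of column $j$ nearest to that column's mean under $q$. Define
$$\delta_{ij}=A(i,j)-\bar A_j,\qquad\bar r_j=\bar A_j-p_j,\qquad v_j=\mathrm{Var}_j(q).$$
All of these are zero for $j=\kappa$. The choice of $\bar A_j$ gives $\sum_iq_i\delta_{ij}^2\le2v_j$.

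**Step 1: Tests.** Let $Y$ be a random power of two in $[1,2\lambda)$ with $\mathbb P(Y\ge2^k)=2^{-k}$ for $0\le k\le\lceil\log_2\lambda\rceil$. A *test* of $j$ draws $Y$ and assigns $j$ for $h^6Y$ periods. It *fires* if the empirical mean differs from $\bar A_j$ by more than $\frac34(h^4Y)^{-1/2}$. Its length is at most $2h^6\lambda$, and its mean length is at most $h^8$.

Let $\phi_j(i)$ be the firing probability for type $i$. Given $Y$, Hoeffding's inequality shows that the test fires with probability at least $1-\zeta$ if $h^4Y\delta_{ij}^2\ge1$. It fires with probability at most $\zeta$ if $h^4Y\delta_{ij}^2\le1/4$. Also $\mathbb P(Y>y)\le1/y$ for all $y>0$, and $\mathbb P(Y\ge y)\ge1/(2y)$ for $1\le y\le\lambda$. Hence
$$\phi_j(i)\le4h^4\delta_{ij}^2+\zeta,\tag{4}$$
$$\text{either}\quad\phi_j(i)\ge1-\zeta\quad\text{or}\quad h^4\delta_{ij}^2\le3\phi_j(i)+1/\lambda.\tag{5}$$

**Step 2: Likelihoods before an alarm.** Fix a deterministic policy attaining $\Gamma_\lambda(q)$. Let $\bar{\mathbb E}$ denote expectation when job $j$ has success probability $\bar A_j$. Let $L_t(i)$ be the likelihood ratio of the first $t$ outcomes under type $i$ against this reference. Put
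$$s_t(i)=\prod_{u\le t}\big(1-\phi_{j_u}(i)\big).$$
Both cases of (5) imply $\delta_{ij}^2\le3\phi_j(i)+1/\lambda$. Since $\sum_ts_{t-1}(i)\phi_{j_t}(i)\le1$, (P4) gives on every path
$$\sum_{t\le\lambda}s_{t-1}(i)\,|\delta_{ij_t}|\le5\sigma.\tag{6}$$

If $s_t(i)>\zeta$, then the second case of (5) holds at every $u\le t$, and $\sum_{u\le t}\phi_{j_u}(i)\le h^{3/2}$. Therefore $\sum_{u\le t}\delta_{ij_u}^2\le h^{-2}$.

The increment of $\log L(i)$ in period $u$ has absolute value at most $|\delta_{ij_u}|/a$. Its conditional mean has absolute value at most $2\delta_{ij_u}^2/a$, both under type $i$ and under the reference. Stop just before the predictable sum $\sum_u\delta_{ij_u}^2$ exceeds $h^{-2}$, and apply the Azuma–Hoeffding inequality. Under both laws,
$$\mathbb P\big(s_t(i)>\zeta,\ L_t(i)\notin[1/2,2]\big)\le2e^{-a^2h^2/8}\le\zeta.\tag{7}$$

Let $\tilde L_t$ be $L_t$ clipped to $[1/B,B]$. One period changes $L$ by a factor in $[a,1/a]$. Thus $L_t(i)\ne\tilde L_t(i)$ implies $L_{t-1}(i)\notin[1/2,2]$. Use $|L_t-\tilde L_t|\le L_t+1$ and split according to whether $s_{t-1}(i)\le\zeta$. Then (7) yields
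$$\bar{\mathbb E}\big[s_{t-1}(i)\,|L_t(i)-\tilde L_t(i)|\big]\le4\zeta.\tag{8}$$

**Step 3: Splitting at the first alarm.** Put $f_j=\langle q,\phi_j\rangle$. Let $t_*$ be the first $t$ with $\sum_{u\le t}f_{j_u}\ge1/2$, or $\lambda$ if there is none. For $t\le t_*$ put $\psi_t=\phi_{j_t}$, except that $\psi_{t_*}\equiv1$ if the level $1/2$ is reached. Write $F_t=\langle q,\psi_t\rangle$. By construction and (4),
$$\sum_{t\le t_*}F_t\le\frac32,\qquad\sum_{t\le t_*}F_t\le3\sum_{t\le t_*}f_{j_t}\le\sum_{t\le t_*}\big(24h^4v_{j_t}+3\zeta\big).\tag{9}$$

Imagine that an alarm rings after period $t$ with probability $\psi_t(I)$, without affecting the policy. Split the policy's reward at the first alarm. Its continuation after any history is a policy of horizon at most $\lambda$. Changing measure gives
$$\Gamma_\lambda(q)\le\bar{\mathbb E}\sum_{t\le t_*}\Big[\langle qs_{t-1}L_t,\,r_{j_t}\rangle+\Gamma_\lambda(qs_{t-1}L_t\psi_t)\Big].$$
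The function $\Gamma_\lambda$ is $\lambda(N+1)$-Lipschitz in $\ell_1$. With $w_t=qs_{t-1}\tilde L_t$, (8) therefore gives
$$\Gamma_\lambda(q)\le1+\bar{\mathbb E}\sum_{t\le t_*}\big[\langle w_t,r_{j_t}\rangle+\Gamma_\lambda(w_t\psi_t)\big].\tag{10}$$

Fix a path and put $R^\pm=\sum_{t\le t_*}\bar r_{j_t}^\pm$. For $t\le t_*$ we have $\langle q,s_{t-1}\rangle\ge1/2$, so $1/(2B)\le|w_t|\le B$. By (6),
$$\sum_{t\le t_*}\langle w_t,r_{j_t}\rangle\le BR^+-\frac{R^-}{2B}+5B\sigma.\tag{11}$$

**Step 4: Removing the earlier history.** Fix $t\le t_*$ on this path. Lemma 1 gives
$$\Gamma_\lambda(w_t\psi_t)\le\Gamma_{B^2\lambda}(qs_{t-1}\psi_t)+B\tau F_t.\tag{12}$$

Consider the following policy for the weights $q\psi_t$. Test $j_1,\dots,j_{t-1}$ in order, and idle forever as soon as a test fires. If none fires, run an optimal policy for $\Gamma_{B^2\lambda}(qs_{t-1}\psi_t)$ a total of $6Bh^8$ times, each time from scratch.

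Type $i$ passes all the tests with probability $s_{t-1}(i)$. By (6), her expected reward during the tests is at least $-h^8(R^-+5\sigma)$.

Draw the test lengths in advance, and idle throughout if their sum exceeds $h^9\lambda$. The lengths are independent, each is at most $2h^6\lambda$, and their total mean is at most $h^8\lambda$. By Chernoff's bound this event has probability at most $\exp(h^2-h^3/2)\le\zeta$. The truncation thus costs each type at most $1$, and the resulting policy fits within $\lambda'$ periods. Hence
$$\Gamma_{\lambda'}(q\psi_t)\ge6Bh^8\,\Gamma_{B^2\lambda}(qs_{t-1}\psi_t)-h^8(R^-+6\sigma)F_t.$$
Combining this with (9), (12) and $B\ge4$, we obtain
$$\sum_{t\le t_*}\Gamma_\lambda(w_t\psi_t)\le\frac{R^-}{4B}+\sigma+\sum_{t\le t_*}\big[\Gamma_{\lambda'}(q\psi_t)+B\tau F_t\big].\tag{13}$$

**Step 5: Comparison with the index.** Let $J_j$ be the maximum of $\mathbb E\varphi(q')/\ell$ over blocks $(j,\ell)$ with $\ell\le\lambda'$. If $q'$ is the posterior after a test of $j$, then $q\phi_j=\mathbb E[q'\mathbf 1\{\text{fires}\}]$. By (P1),
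$$\Gamma_{\lambda'}(q\phi_j)\le\mathbb E\big[\Gamma_{\lambda'}(q')\mathbf 1\{\text{fires}\}\big]\le\theta f_j+h^8J_j.$$
Since also $\Gamma_{\lambda'}(q)\le\theta$, we have $\Gamma_{\lambda'}(q\psi_t)\le\theta F_t+h^8J_{j_t}$ in all cases. Substitute this, (9), (11) and (13) into (10):
$$\Gamma_\lambda(q)\le(5B+3)\sigma+\bar{\mathbb E}\sum_{t\le t_*}\Big[B\bar r_{j_t}^+-\frac{\bar r_{j_t}^-}{4B}+24Bh^4(\theta+\tau)v_{j_t}+h^8J_{j_t}\Big].$$
Whatever the sign of $\bar r_{j_t}$, the bracket is at most $BX_{j_t}^+$, where
$$X_j=\bar r_j+96B^2h^4(\theta+\tau)v_j+4Bh^8J_j.$$
By (P4), $\bar r_j\le\langle q,r_j\rangle+\sigma/\lambda+2\sigma v_j$. For large $N$ it follows that
$$X_j\le\frac\sigma\lambda+\langle q,r_j\rangle+\frac{h^9}2\big[(\theta+\sigma H)v_j+J_j\big]\le\frac\sigma\lambda+\max_{\ell\le\lambda'}\mathrm{Ind}(j,\ell).$$
The sum has at most $\lambda$ terms and the largest index is nonnegative. Since $6B+3\le7B$, the proposition follows. ∎

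### A.3. Proof of Proposition 2: Nested search

We use downward induction on $k$. The case $k=d$ holds because $\Gamma_{\lambda_d}(q)\le N^2=e_d$. For $k<d$, write $e=e_{k+1}\ge1$, $\sigma=\sigma(\lambda_k)$, $\Gamma=\Gamma_{\lambda_k}$, $\Gamma'=\Gamma_{\lambda_{k+1}}$ and $u=U_{k+1}/D$. The induction hypothesis is $\Gamma'\le u+e$.

**Estimation errors.** A block $(j,\ell)$ has at most $\ell+1$ possible posteriors, so a run needs polynomially many estimates. By Hoeffding's inequality, polynomially many simulations per estimate make all of them accurate except with probability $1/((N+2)T_k)$. Replacing inaccurate estimates by exact values changes the expected reward by at most $1$. We analyze this corrected run, conditional on its table of estimates. The table is independent of the worker.

**Promising beliefs.** At a promising belief, $u\ge2e-1\ge e$. Thus $\Gamma\le\Gamma'\le2u$ and $\hat U\le2u$ there. At every belief, $\Gamma'\le\hat U+2e$. So $\Gamma'\le4e$ at beliefs that are not promising, and everywhere
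$$(\Gamma'-4e)^+\le\hat U\cdot\mathbf 1\{\text{promising}\}.$$
By Proposition 1, whenever a block is chosen at a belief $\tilde q$, its index satisfies
$$\Gamma(\tilde q)\le B\lambda_k\,\mathrm{Ind}+7B\sigma.\tag{14}$$

**Summing the indices.** Let $R$ be the expected reward in step 2, and let $G=\mathbb E[u(q_*)\mathbf 1\{q_*\text{ promising}\}]$. The corrected run earns $R+3DG$.

For $t\le BD\lambda_k$, consider the belief at the start of the block containing period $t$. If step 2 ended before period $t$, take $q_*$ instead, which is then promising. A block's length is chosen at its start, so this is the belief at a bounded stopping time. By (P1) and (14),
$$\Gamma(q)\le2G+7B\sigma+B\lambda_k\,\mathbb E[\mathrm{Ind}_t],$$
where $\mathrm{Ind}_t$ is the index of that block, or zero if there is none. Average over $t$. Since the chosen indices are nonnegative,
$$D\,\Gamma(q)\le2DG+7BD\sigma+\mathbb E\sum_{\text{blocks}}\ell\cdot\mathrm{Ind}.$$

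Only the last block can end at a promising belief. Hence (2) and (P3) give
$$\mathbb E\sum_{\text{blocks}}\ell\cdot\mathrm{Ind}\le R+h^9\Big[(4e+\sigma H)\frac H2+2G\Big]\le R+D\Big(\frac e\chi+\sigma+G\Big).$$
Therefore
$$U_k(q)\ge D\Big(\Gamma(q)-\frac e\chi-(7B+1)\sigma\Big)-1\ge D\big(\Gamma(q)-e_k\big).\qquad∎$$

### A.4. Proof of Proposition 3: Removing the multiplicative loss

Discarding jobs priced above $N$ leaves $\Gamma_N$ unchanged, because idling forever is better than using one. We work with the remaining jobs.

Put $V_\lambda=\Gamma_\lambda(\rho)/\lambda$, which is nondecreasing by (P2). Put $v(q)=\max_j\langle q,r_j\rangle\in[0,1]$. The process $v(q_t)$ is a submartingale. It bounds the conditional expected reward of the next period, with equality if that period is greedy.

**One round.** Consider a round at scale $\lambda$. Let $y$ and $y'$ be the expectations of $v$ at its start and end. Let $x$ be the expected reward per period during its search. Then $\mathbb Eb\ge y$ and $y'\ge x$.

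The search starts at a uniform position among $H\lambda$ greedy periods. So (P3) gives $\mathbb E\,\mathrm{Var}_{j_0}(q)\le1/(2\lambda)$. Apply (P4) to two independent draws from $q$ to get
$$\mathbb E\,|r_{j_0}(I)-b|\le2\sigma/\lambda.$$

In each period of the search, the true reward is $b$ plus the reward at prices $p+b$. The only exception is that an idle period contributes an extra $r_{j_0}(I)-b$. Raising prices by $b$ lowers $\Gamma_\lambda(q)$ by at most $\lambda b$, and $\mathbb E\,\Gamma_\lambda(q)\ge\lambda V_\lambda$ by (P1). Proposition 2 and (3) now give
$$x\ge\mathbb Eb+\alpha\Big(V_\lambda-\mathbb Eb-\frac{e_0}\lambda\Big)-\frac{2\sigma}\lambda\ge(1-\alpha)y+\alpha Y_\lambda,\qquad Y_\lambda=V_\lambda-\frac{3h^{10d}\sigma(\lambda)}\lambda.$$
Thus the round earns at least $\min\{y,Y_\lambda\}$ per period, and $Y_\lambda-y'\le(1-\alpha)(Y_\lambda-y)$.

**One scale.** Put $K=4h^{10d}$. Since $(1-\alpha)^{2h/\alpha}\le N^{-2}\le1/\lambda$, at the end of scale $\lambda$ we have
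$$\mathbb E\,v\ge V_\lambda-K\sigma(\lambda)/\lambda.\tag{15}$$
With the convention $V_{1/2}=V_1=v(\rho)$, scale $\lambda$ therefore earns at least $V_{\lambda/2}-2K\sigma(\Lambda)/\lambda$ per period. It lasts $\beta\lambda$ periods, where
$$\beta=\lceil2h/\alpha\rceil(H+D/\alpha)\le h^{20d+2}D.$$

For large $N$ we have $2N\le\Lambda\le N^{3/2}$, and there are at most $2h$ scales. Moreover, since $\chi\le2N^{\varepsilon/2}$,
$$\frac{K\sigma(\Lambda)}\Lambda\le2K\Delta\sqrt{N/\Lambda}\le\frac\Delta8,\qquad8h\beta\Lambda\le N^{1+\varepsilon}H^2\le T.\tag{16}$$

**The whole lifetime.** Let $g=V_{2N}-V_N\ge0$. For $\lambda\le N$, (P2) gives $\Gamma_N(\rho)-\Gamma_\lambda(\rho)\le(N-\lambda)(V_N+2g)$. Together with monotonicity, this yields
$$\lambda(V_N-V_\lambda)\le2Ng\qquad\text{for every }\lambda\ge1.$$
Relative to a reward of $V_N$ per period, each scale therefore loses at most
$$\beta\big(4Ng+2K\sigma(\Lambda)\big)\le\beta\Lambda(2g+\Delta/4).$$
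By (16), all scales together lose at most $T(g/2+\Delta/16)$, and they occupy at most $T/2$ periods.

By (15) and (16), each remaining period earns at least $V_N+g-\Delta/8$. These periods repay the term $Tg/2$. The net loss is at most $3T\Delta/16\le T\Delta/4$. ∎

## Appendix B. Appendix to Section 5

### B.1. Proof of Theorem 1: The main result

Restarting a policy shows that $W^{N_0N}\ge W^N$, and $\Delta$ decreases with $N$. So we may assume $N\ge N_0$, at the cost of enlarging $C$. Since $H\le4\log n$, Proposition 3 applies. Note also that $1/N\le\Delta\le1$.

**Priced performance.** An optimal policy for (1) ever uses a job discarded by LAMP with probability at most $Nm/(8mN^2)=1/(8N)$. Make it idle from that moment on. It remains feasible and loses at most $1/(8N)$. On the remaining jobs, for every $p\ge0$, we therefore have
$$\Gamma_N(\rho)/N\ge W^N-\frac1{8N}-\langle p,\mu\rangle.$$
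Let $W(p)$ and $z(p)$ be the payoff rate and job frequencies of $\mathrm{Climb}(p)$. By Proposition 3,
$$W(p)-\langle p,z(p)-\mu\rangle\ge W^N-\frac1{8N}-\frac\Delta4.\tag{17}$$

**Price adjustment.** Fix $p$ with coordinates in $[0,P]$. Clipping does not increase the distance to $p$, so
$$\|p^{s+1}-p\|^2\le\|p^s-p\|^2-2\xi\langle p-p^s,\hat z^s-\mu\rangle+\xi^2m.$$
Summing over $s$ gives
$$\frac1S\sum_{s=1}^S\langle p-p^s,\hat z^s-\mu\rangle\le\frac{mP^2}{2\xi S}+\frac{\xi m}2=\frac1{8N}.$$
Let $\bar W$ and $\bar z$ be the expectations of $W(p^s)$ and $z(p^s)$ over the simulations and a uniform $s$. Take expectations, using $\mathbb E[\hat z^s\mid p^s]=z(p^s)$, and apply (17):
$$\bar W-\langle p,\bar z-\mu\rangle\ge W^N-\Delta/2.$$

Taking $p=0$ gives $\bar W\ge W^N-\Delta/2$. Taking $p$ equal to $P$ on job $j$ and zero elsewhere gives
$$\bar z_j-\mu_j\le2/P\le\mu_j/(2N).$$
Idling with probability $1/(2N)$ removes this excess and costs at most $\Delta/2$. So LAMP is feasible and earns at least $W^N-\Delta$.

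**Running time.** Each level of Search makes $\mathrm{size}^{O(1)}$ calls to the next level, and there are $d$ levels. The outer layers make $\mathrm{size}^{O(1)}$ calls to $\mathrm{Search}_0$. Every belief arises from $\rho$ by polynomially many Bayes updates, so all numbers have polynomial bit length. ∎

### B.2. Proof of Theorem 2: The longer lifetime is necessary

Auxiliary notation in this subsection is local. Fix an integer $d\ge2$ with $d>3c/\delta_0$ and $d=O(c)$. Consider a 3-CNF formula with $\nu$ clauses, where $\nu$ is large.

**A sum problem.** Split the clauses into $d$ groups of nearly equal size. Introduce a coordinate for each variable and each pair of groups that both contain it. There are at most $\omega=3\nu d^2$ coordinates.

Encode each satisfying assignment of group $k$ as a binary vector. At coordinates whose pair includes $k$, it holds the variable's value. Elsewhere it is zero. Let $X_k$ be the set of these vectors, so that $|X_k|\le2^{3\lceil\nu/d\rceil}$. The formula is satisfiable exactly when
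$$x_1+\dots+x_d=0\quad\text{over }\mathbb F_2\quad\text{for some }x_k\in X_k.$$
Identify each vector with a polynomial over $\mathbb F_2$ of degree at most $\omega$ and with no constant term.

**The market.** Let $Q$ be the least power of two that is at least $\nu^{2d+7}$. Put
$$b=\lceil d/\eta\rceil,\quad M=Q^b,\quad N=\nu M,\quad\beta=\tfrac14Q^{-(d-1)},\quad\varepsilon=\frac1{(2d+8)(b+1)}.$$
Then $N^{1+\varepsilon}\le\nu^2M$. A worker's type consists of the following independent uniform elements:

- evaluation points $s\in\mathbb F_Q$ and $s'\in\mathbb F_M$;
- a vector $y\in\mathbb F_Q^d$ with $\sum_ky_k=0$;
- offsets $o\in\mathbb F_M^d$;
- a specialty $z=(z_0,\dots,z_d)\in\mathbb F_M^{d+1}$.

For $1\le k\le d$, $x\in X_k$ and $u\in\mathbb F_M$, say that the level-$k$ triple $(k,x,u)$ *fits* the worker if $x(s)=y_k$ and $x(s')+o_k=u$. There is one plain job, along with three families of jobs. All means equal $1/2$ except as follows.

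- *Probes* $(k,x,u,e)$, with $e\in\mathbb F_M\cup\{*\}$, have mean $1/4$ if $(k,x,u)$ fits and $e\in\{*,z_k\}$.
- *Checks*, indexed by $z'\in\mathbb F_M^{d+1}$, have mean $1/4$ if $z'=z$.
- *Prizes*, indexed in the same way, have mean $3/4$ if $z'=z$.

Each prize has capacity $\beta/M^{d+1}$, and all other jobs have capacity $1$. Thus $V^*=1/2+\beta/4$.

We have $n\le N^{3d+2}$, and the market has size $2^{3\nu/d}\nu^{O(1)}$ and can be built in that time. Since $3c/d<\delta_0$, it remains to show that satisfiable formulas give case 1 and unsatisfiable formulas give case 2.

**Satisfiable formulas.** Fix $x_1+\dots+x_d=0$. To *scan* a list of $M$ jobs, assign each one $\lceil96\log N\rceil$ times and call it low if its empirical mean is below $3/8$. The scan succeeds if exactly one job is called low.

For each $k$, scan the probes $(k,x_k,u,*)$ over $u$. Using the value found, scan over $e\in\mathbb F_M$ to find $z_k$. Finally scan the checks over their coordinate $z_0$, and output the resulting specialty. If any scan fails, give no output. Use the plain job in all periods not otherwise specified.

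The scans take fewer than $N/2$ periods. For each type, the probability of any misclassification is at most $N^{-2}$. The event that $x_k(s)=y_k$ for all $k$ has probability $4\beta$. So the probability $\vartheta$ of an output is at least $2\beta$. By symmetry under translations of $z$, the output is uniform when it exists.

Given an output, assign its prize for the last $N/2$ periods with probability $2\beta/\vartheta$. This fills every prize capacity exactly. The expected fraction of time on the correct prize is at least $\beta-N^{-2}$. Each of the $2d+1$ scans contains at most one job of mean $1/4$. Hence $\mathrm{Reg}^N=O(d\log N/N)$.

**Unsatisfiable formulas.** Consider any policy with lifetime $T\le\nu^2M$. Say that it *wins* when it first assigns the check or prize indexed by the true $z$. Its payoff rate is at most $1/2+\mathbb P(\text{win})/4$.

Fix the policy's coins and the uniform variables that generate outcomes. The run is then a function of the type. The *schedule* of a winning run records, up to the win:

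- for each level $k$, the first period in which a fitting level-$k$ triple is probed, if any, which *opens* that level;
- the first period in which a second, different fitting triple of an open level is probed, if any, called the *repeat*;
- the period of the win.

Given the schedule, each assignment up to the win is a fixed function of the $z_k$ of the levels already opened and, after the repeat, of $(s,s')$. To see this, reconstruct the means of the earlier assignments in order. Checks and prizes before the win have mean $1/2$, and triples of unopened levels do not fit. If $(k,x,u)$ opened level $k$, then before the repeat no other probed triple of that level fits. From the repeat on, $(k,x',u')$ fits exactly when
$$(x+x')(s)=0,\qquad(x+x')(s')=u+u'.\tag{18}$$
The mean of a fitting probe is determined by $z_k$.

Fix a schedule that opens $f$ levels. Apply these reconstruction rules to every type, whether or not its run follows the schedule. A type whose run does follow it must satisfy the following conditions.

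1. If there is a repeat, it and the opening of its level depend only on the opened coordinates of $z$. Their polynomials are distinct and satisfy (18). Since $x+x'$ is nonconstant, this has conditional probability at most $\omega^2/(QM)$ given $z$.

2. Given $(z,s,s')$, the $f$ opening triples are determined. They all fit with probability at most $M^{-f}Q^{-\min\{f,d-1\}}$.

3. If $f=d$ and there is no repeat, the opening polynomials depend only on $z$. They can all fit only if $(x_1+\dots+x_d)(s)=0$. This polynomial is nonzero, which gives a further factor $\omega/Q$.

4. The $d+1-f$ unopened coordinates of $z$ affect neither the preceding conditions nor the index of the winning assignment. That index equals $z$ with conditional probability at most $M^{-(d+1-f)}$.

For a given set of $f$ levels there are at most $T^{f+1}$ schedules without a repeat, and at most $T^{f+2}$ with one. Their total probabilities are bounded as follows.

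| Schedules | Bound |
|---|---|
| No repeat, $f<d$ | $(T/M)^{f+1}\,Q^{-f}M^{-(d-f)}$ |
| No repeat, $f=d$ | $(T/M)^{d+1}\,\omega\,Q^{-d}$ |
| With a repeat | $(T/M)^{f+2}\,\omega^2\,Q^{-1-\min\{f,d-1\}}M^{-(d-f)}$ |

Since $M\ge Q$ and $T/M\le\nu^2$, each entry is at most $\omega^2\nu^{2d+4}Q^{-d}$. Sum over the sets of levels and use $Q\ge\nu^{2d+7}$. For large $\nu$,
$$\mathbb P(\text{win})\le2^{d+1}\omega^2\nu^{2d+4}Q^{-d}\le\beta/2.$$
Therefore $\mathrm{Reg}^T\ge\beta/8\ge Q^{-d}\ge N^{-\eta}$. ∎
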